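# The Minimum Sampling Cost of a Confidence Interval for a Linear Program

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the linear programming problem $\max\{\sum_k x_k : Ax\le 1,\ x\ge 0\}$ with an unknown $m\times n$ matrix $A$. Each entry can be observed, at unit cost, with a standard normal error. We ask how many observations are needed, for the particular matrix $A$, to find the reciprocal of the optimum value within $\varepsilon$ with probability $1-\delta$.

The answer is given by a quantity $V=V(A,\varepsilon)$ that measures how much the nearly optimal primal and dual solutions can vary. If $\ln(1/\delta)\ge 4(m+n)$, then the optimum of the sample size problem of Prékopa and Hou is $V\ln(1/\delta)$, up to an absolute constant factor and rounding. The reason is that sample sizes of the form $p_iq_k$ separate any matrix from its one-sided alternatives at no more than 4 times the least possible cost.

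Every sequential procedure that is valid for all real matrices needs order $V\ln(1/\delta)$ observations. If $|a_{ik}|\le1$ and $\varepsilon\le 1$, then one procedure, which does not know $A$, takes $O(V(\ln(1/\delta)+(m+n)\ln^3(m+n)))$ observations on average. A version based on convex quadratic programs loses a factor $\sqrt{m+n}$. No polynomial time procedure loses only a constant factor, unless $NP\subseteq BPP$.

Keywords: Stochastic programming, sample size, confidence interval, sequential sampling, game theory.

AMS Subject Classification: 90C15, 62L05, 62F25, 91A05, 68Q17

## 1 Preliminaries

Let $A=(a_{ik})$ be a real $m\times n$ matrix and let $\mu$ be the optimum value of the problem

$$
\begin{array}{l}
\max\{x_1+\cdots+x_n\}\\
\text{subject to}\\
a_{i1}x_1+\cdots+a_{in}x_n\le 1,\quad i=1,\dots,m\\
x_1,\dots,x_n\ge 0.
\end{array}\tag{1}
$$

Let $S_m$ be the set of probability vectors in $R^m$ and put

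$$v(A)=\max_{y\in S_m}\min_k\,(y^TA)_k=\min_{x\in S_n}\max_i\,(Ax)_i .$$

If $\mu$ is finite, then $v(A)=1/\mu$. We work with $v=v(A)$, which is defined for every $A$.

An observation of the entry $(i,k)$ costs 1 and has the distribution $N(a_{ik},1)$. The observations are independent. Throughout the paper

$$\varepsilon>0,\qquad 0<\delta\le 0.1,\qquad L=\ln(1/\delta),\qquad d=m+n,\qquad \ell=\ln(2d).$$

The letter $C$ denotes absolute constants, and $J$ is a matrix of 1's.

Let $\hat A$ be the matrix of sample means for the sample sizes $N_{ik}$. With equal costs, variances and tolerances, the problem posed by Prékopa and Hou (2003) reads

$$
\begin{array}{l}
\min\sum_{i,k}N_{ik}\\
\text{subject to}\\
P(v(\hat A)\le v+\varepsilon)\ge1-\delta\\
P(v(\hat A)\ge v-\varepsilon)\ge1-\delta\\
N_{ik}\ge1\ \text{integer}.
\end{array}\tag{2}
$$

Their relative tolerance is $\varepsilon\mu$. They replace (2) by a more restrictive convex problem. Its constraints imply $\sum_k x_k^2/N_{ik}\le\varepsilon^2/z^2$ for every row, where $x\in S_n$ is optimal and $z=\Phi^{-1}(1-\delta)$, and a similar inequality for every column. By the Cauchy–Schwarz inequality its optimum is therefore at least $\max(m,n)z^2/\varepsilon^2$, whatever $A$ is. They also point out that their problem contains the unknown optimal solutions. Two questions remain: what is the true cost for a given $A$, and can it be achieved without knowing $A$?

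For the second question we allow *procedures*. A procedure chooses each entry to be observed, possibly at random, on the basis of the earlier observations. When it stops, it reports a number $\hat v$. It is *valid* if, for every real matrix $B$, the probability that it stops with $|\hat v-v(B)|>\varepsilon$ is at most $\delta$.

It is known that, as $\delta\to0$, the cost of such problems is governed by a max-min problem over all allocations and all alternative matrices (see Garivier and Kaufmann, 2016, Poiani, Bernasconi and Celli, 2026). This theory does not describe the solution of the max-min problem. For decision problems, Chen et al. (2017) give a general nonasymptotic bound. In our setting it has $(mn)^3$ added to $L$, and they show that for general problems the added term must be at least the number of unknown means.

Explicit lower and upper bounds are known for finding strategies in games with two columns or with a saddle point (Maiti, Jamieson and Ratliff, 2023, Maiti et al., 2023). Jiang and Zhang (2026) give upper bounds for estimating strategies in general games. Zheng et al. (2017) treat an unknown objective or right hand side, and Gangrade et al. (2024) test feasibility under a different kind of feedback.

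In Section 2 we solve the max-min problem within a factor 4, for every matrix. This determines the optimum of (2) when $L\ge4d$, and gives a lower bound for all valid procedures. In Section 3, for bounded matrices, we attain the lower bound with only $d\ell^3$ added to $L$. No uniqueness or nondegeneracy is assumed. We need three known results.

**Lemma 1.1** (Kaufmann, Cappé and Garivier, 2016). *Suppose that a procedure takes a bounded number of observations, and let $N_{ik}$ be the expected number taken from the entry $(i,k)$ under $A$. Then for every matrix $B$ and every event $F$ determined by the run of the procedure,*

$$\tfrac12\sum_{i,k}N_{ik}(a_{ik}-b_{ik})^2\ge \mathrm{kl}(P_A(F),P_B(F)),$$

*where $\mathrm{kl}(a,b)=a\ln\frac ab+(1-a)\ln\frac{1-a}{1-b}$.*

**Lemma 1.2** (see Davidson and Szarek, 2001). *If the entries of the $m\times n$ matrix $G$ are independent centered normal variables with variances at most 1, then its spectral norm satisfies $P(\|G\|^2\ge4(d+s))\le e^{-s}$ for $s>0$.*

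This follows from $E\|G\|\le\sqrt m+\sqrt n$ and Gaussian concentration.

**Lemma 1.3** (see Nemirovski et al., 2009). *If $|a_{ik}|\le1$ and $\varepsilon\le1$, then $Cd\ell^2/\varepsilon^2$ observations suffice to find $\hat v\in[-1,1]$ such that $P(|\hat v-v|\le\varepsilon/2)\ge0.99$.*

Indeed, $R$ steps of stochastic mirror descent give $\bar x,\bar y$ with expected duality gap at most $CG\sqrt{\ell/R}$. Here $G^2$ bounds the mean squared maximum norms of the unbiased estimates of $Ax$ and $A^Ty$ used in a step. Observing a column drawn from $x$ and a row drawn from $y$ gives $G^2\le C\ell$. We apply Markov's inequality and then estimate $\bar y^TA\bar x$ from $C/\varepsilon^2$ observations.

## 2 Main Results

To establish $v(A)<t$ is the same as to establish $v(M)<0$ for $M=A-tJ$. For a matrix $M$ and a vector $y\ge0$ define the *shortfalls*

$$r_k(y)=\max\{0,-(y^TM)_k\},\qquad k=1,\dots,n.$$

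Then $v(M)\ge0$ if and only if $r(y)=0$ for some $y\ne0$. For a random variable $X$ write $\|X\|=(E[X^2])^{1/2}$. If $v(M)<0$, we define

$$\Gamma(M)=\max_Y\left(\frac{\sum_{i=1}^m\|Y_i\|}{\max_k\|r_k(Y)\|}\right)^2,\tag{3}$$

where $Y$ ranges over the random vectors with finitely many values in $S_m$. The numerator lies between 1 and $\sqrt m$. It is large when the values of $Y$ are concentrated on different rows.

If $x\in S_n$ is optimal, then $\sum_kx_kr_k(y)\ge|v(M)|$ on $S_m$, so the denominator is at least $|v(M)|$. The ratio is thus a continuous function on the compact set

$$\mathcal K=\mathrm{conv}\{(y_1^2,\dots,y_m^2,r_1(y)^2,\dots,r_n(y)^2):y\in S_m\},$$

and the maximum is attained.

For weights $p_i>0$, $q_k\ge0$ put $|y|_{1/p}^2=\sum_i y_i^2/p_i$ and $|r|_q^2=\sum_kq_kr_k^2$. We say that $p,q$ *certify* $M$ if

$$|r(y)|_q\ge|y|_{1/p}\quad\text{for all }y\ge0.\tag{4}$$

We say that real numbers $N_{ik}\ge0$ *separate* $M$ if $\sum_{i,k}N_{ik}\xi_{ik}^2\ge1$ for every matrix $\Xi=(\xi_{ik})$ with $v(M+\Xi)\ge0$. Minimizing $\sum N_{ik}$ subject to this condition is the max-min problem mentioned in Section 1.

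**Theorem 2.1.** *Let $v(M)<0$.*

*(a) $\Gamma(M)$ is the minimum of $(\sum_ip_i)(\sum_kq_k)$ over all weights that certify $M$. For such weights the numbers $N_{ik}=p_iq_k$ separate $M$.*

*(b) For arbitrary $N_{ik}\ge0$ there is a matrix $\Xi$ with $v(M+\Xi)\ge0$ and*

$$\sum_{i,k}N_{ik}\xi_{ik}^2\le\frac4{\Gamma(M)}\sum_{i,k}N_{ik}.$$

*Hence the least cost of separating $M$ is between $\Gamma(M)/4$ and $\Gamma(M)$, and the restriction to sample sizes of product form loses at most a factor 4.*

*Proof.* (a) We use the minimax argument behind the factorization theorem of Pietsch (1967). If (4) holds, then for every $Y$

$$\Big(\sum_kq_k\Big)\max_k\|r_k(Y)\|^2\ge\sum_i\frac{\|Y_i\|^2}{p_i}\ge\frac{(\sum_i\|Y_i\|)^2}{\sum_ip_i}.$$

Thus $\Gamma=\Gamma(M)\le(\sum p_i)(\sum q_k)$.

Conversely, let $T>\Gamma$ and consider

$$f(p,q;u,w)=\sum_kq_kw_k-\sum_i u_i/p_i$$

for $(u,w)\in\mathcal K$, $q\in S_n$, $p>0$, $\sum p_i=T$. It is linear in $(u,w)$ and concave in $(p,q)$, and

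$$\sup_{p,q}f=\max_kw_k-\frac1T\Big(\sum_i\sqrt{u_i}\Big)^2\ge\frac1\Gamma-\frac1T>0.$$

By the minimax theorem (Sion, 1958), some $p,q$ make $f$ positive on all of $\mathcal K$, and these certify $M$. Applying (4) to the unit vectors shows that the $p_i$ stay bounded away from 0. So we can pass to a limit as $T\downarrow\Gamma$.

Now let $p,q$ certify $M$, and let $y\in S_m$ satisfy $y^T(M+\Xi)\ge0$. Then

$$r_k(y)^2\le\Big(\sum_iy_i\xi_{ik}\Big)^2\le|y|_{1/p}^2\sum_ip_i\xi_{ik}^2.$$

Multiplying by $q_k$, summing, and using (4), we get $\sum p_iq_k\xi_{ik}^2\ge1$.

(b) Let $Y$ attain the maximum in (3), and put $s_i=\|Y_i\|$, $s=\sum_is_i$. Rows with $s_i=0$ are left out of the sums below and are not perturbed.

The variable $Z=s^{-1}\sum_iY_i^2/s_i$ is positive and has expectation 1. Let $U$ take the values of $Y/\sqrt Z$, with the probabilities multiplied by $Z$. Since $r$ is positively homogeneous,

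$$\|U_i\|=s_i,\qquad\|r_k(U)\|\le s/\sqrt\Gamma,\qquad\sum_iU_i^2/s_i=s\ \text{ always}.$$

Let $U'$ be an independent copy of $U$. We let each copy make up for the shortfall of the other, by setting

$$\xi_{ik}=\frac{r_k(U)U_i'+r_k(U')U_i}{s\,s_i}.$$

All terms are nonnegative, so

$$\sum_i(U_i+U_i')\xi_{ik}\ge r_k(U)\sum_i\frac{U_i'^2}{s\,s_i}+r_k(U')\sum_i\frac{U_i^2}{s\,s_i}=r_k(U)+r_k(U').$$

Hence $(U+U')^T(M+\Xi)\ge0$, and $v(M+\Xi)\ge0$ for every realization. By independence and the triangle inequality, $\|\xi_{ik}\|\le2/\sqrt\Gamma$ for all $i,k$. The inequality in (b) therefore holds in expectation, and so for some realization. □

We now define

$$\Gamma_+(\varepsilon)=\Gamma(A-(v+\varepsilon)J),\qquad\Gamma_-(\varepsilon)=\Gamma((v-\varepsilon)J-A^T),$$

$$V=V(A,\varepsilon)=\Gamma_+(\varepsilon)+\Gamma_-(\varepsilon).$$

Some simple bounds will be used repeatedly. Suppose $x\in S_n$ and $(Mx)_i\le-\Delta_i<0$ for all $i$. Then $|r(y)|_x\ge\sum_kx_kr_k(y)\ge\sum_iy_i\Delta_i$. So $q=x$, $p_i=\Delta_i^{-2}$ certify $M$, and

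$$\Gamma(M)\le\sum_i\Delta_i^{-2}.\tag{5}$$

Together with the choice of a constant optimal $Y$ in (3), this gives

$$\Gamma_\pm(\varepsilon)\ge\varepsilon^{-2},\qquad V\le d\varepsilon^{-2}.\tag{6}$$

If $|M_{ik}|\le b$, then a uniformly chosen unit vector $Y$ gives

$$\Gamma(M)\ge m/b^2.\tag{7}$$

Finally, $\Gamma_\pm$ are nonincreasing. Doubling $\varepsilon$ adds at most $\varepsilon$ to the denominator in (3), which is at least $\varepsilon$. Hence

$$\Gamma_\pm(2\varepsilon)\ge\Gamma_\pm(\varepsilon)/4.\tag{8}$$

Let $\|\Xi\|_{p,q}$ denote the spectral norm of the matrix $(\sqrt{p_iq_k}\,\xi_{ik})$. If $r,r'$ are the shortfalls of $M,M'$, then

$$|r(y)-r'(y)|_q\le\|M-M'\|_{p,q}\,|y|_{1/p}.\tag{9}$$

**Theorem 2.2.** *For every real matrix $A$, the optimum value $N^*$ of problem (2) satisfies*

$$\tfrac18V(L-2d)\le N^*\le4V(L+d)+mn.$$

*In particular, $VL/16\le N^*\le5VL+mn$ if $L\ge4d$.*

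*Proof.* Let $p,q$ and $p',q'$ be optimal weights for $\Gamma_+(\varepsilon)$ and $\Gamma_-(\varepsilon)$. Take

$$N_{ik}=1+\lfloor4(L+d)(p_iq_k+q_i'p_k')\rfloor.$$

By Lemma 1.2, $\|\hat A-A\|_{p,q}<1$ with probability at least $1-\delta$. On this event (4) and (9) show that no $y\ne 0$ has zero shortfall for $\hat A-(v+\varepsilon)J$. Hence $v(\hat A)<v+\varepsilon$. The other constraint of (2) is symmetric. This proves the upper bound.

Now let $N_{ik}$ be feasible in (2), with sum $T$. Theorem 2.1(b) gives $B=A+\Xi$ with $v(B)\ge v+\varepsilon$ and $\sum N_{ik}\xi_{ik}^2\le4T/\Gamma_+(\varepsilon)$. Let $y$ be optimal for $B$ and let $F=\{v(\hat A)>v+\varepsilon\}$.

Under $B$ the $n$ variables $(y^T(\hat A-B))_k$ are independent, centered and normal, so $P_B(F)\ge2^{-n}$. The likelihood ratio $dP_B/dP_A$ has second moment $\exp(\sum N_{ik}\xi_{ik}^2)$ under $A$. By the Cauchy–Schwarz inequality,

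$$4^{-n}\le\delta\exp(4T/\Gamma_+(\varepsilon)).$$

Thus $T\ge\Gamma_+(\varepsilon)(L-2d)/4$. We average this with the same bound for $\Gamma_-(\varepsilon)$. □

*Remark.* Suppose that an observation of $a_{ik}$ has cost $C_{ik}$ and variance $\sigma_{ik}^2$, where $C_{ik}\sigma_{ik}^2=u_i^2w_k^2$ with positive $u_i,w_k$. Dividing $M_{ik}$ by $u_iw_k$ preserves the sign of $v(M)$ and makes the precision per unit cost equal to 1. Theorems 2.1 and 2.2 then hold for the expenditures $C_{ik}N_{ik}$, with $\Gamma$ computed from the rescaled matrices and $mn$ replaced by $\sum C_{ik}$. We make no claim for other cost structures.

Sequential sampling and other estimators cannot improve the order $VL$.

**Theorem 2.3.** *For every real matrix $A$, every valid procedure takes at least $VL/160$ observations with probability greater than $1/2$.*

*Proof.* Suppose that under $A$ the procedure stops within $T$ observations with probability at least $1/2$. Interrupt it after $T$ observations, and let $N_{ik}$ be the expected sample sizes. By (8) and symmetry we may assume $\Gamma_+(2\varepsilon)\ge V/8$.

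Theorem 2.1(b) gives $B=A+\Xi$ with $v(B)\ge v+2\varepsilon$ and $\sum N_{ik}\xi_{ik}^2\le32T/V$. Let $F$ be the event that the procedure stops within $T$ observations with $\hat v\le v+\varepsilon$. Then $P_A(F)\ge0.4$, while $P_{B+cJ}(F)\le\delta$ for every $c>0$. Applying Lemma 1.1 and letting $c\downarrow0$, we get

$$16T/V\ge\mathrm{kl}(0.4,\delta)\ge0.4L-0.68\ge L/10.\qquad\square$$

## 3 The Case of Unknown Weights

The weights in Theorem 2.2 depend on $A$. In this section we learn them from the observations.

For fixed positive weights $p,q$ we need an index $\lambda(M)\ge0$ and a number $\alpha\ge1$ with the following properties:

(i) $|r(y)|_q\ge\lambda(M)|y|_{1/p}$ for all $y\ge0$.

(ii) If $\|M'-M\|_{p,q}\le\lambda(M)/2$, then $\lambda(M')\ge\lambda(M)/2$.

(iii) From $M$ we can find $y\ge0$ with $|y|_{1/p}=1$ and $|r(y)|_q\le\alpha\lambda(M)$.

The *exact index* is the largest number satisfying (i), and it has $\alpha=1$. It is the distance to ill-posedness (Renegar, 1995) of the rescaled matrix.

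The *convex index* is $\sqrt{\lambda_1\lambda_\infty}$. Here, writing $z_i=y_i/\sqrt{p_i}$,

$$\lambda_1=\min\Big\{|r(y)|_q:y\ge0,\ \sum_iz_i=1\Big\},\qquad\lambda_\infty=\min_i\min\{|r(y)|_q:y\ge0,\ z_i=1\}.$$

It is computed by solving $m+1$ convex quadratic programs. Property (i) follows from $\sum z_i^2\le(\sum z_i)\max z_i$. At the two minimizers the ratio $|r(y)|_q/|y|_{1/p}$ is at most $\sqrt m\lambda_1$ and $\lambda_\infty$, respectively. So (iii) holds with $\alpha=d^{1/4}$.

For both indices, the hypothesis of (ii), together with (i) and (9), gives $|r'(y)|_q\ge|r(y)|_q/2$ for all $y\ge0$. This proves (ii).

The next lemma uses multiplicative updates in the manner of Littlestone (1988). Online learning of sample allocations was used by Degenne, Koolen and Ménard (2019). Because of Theorem 2.1, we have only $m+n$ weights to learn.

**Lemma 3.1.** *Let $T\ge\min(m,n)$ and $0<\delta'<1$. There is a test that takes at most $C\alpha^2T(\ln(1/\delta')+d\ell^3)$ observations of $M$ and has these properties:*

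*(a) If $v(M)\ge0$, it accepts with probability at most $\delta'$.*

*(b) If $v(M)<0$, $|M_{ik}|\le3$ and $\Gamma(M)\le T$, it accepts with probability at least $0.95-\delta'$.*

*Proof.* The test consists of a search for weights, followed by a check.

*The search.* Put $K=900$ and $\eta=1/(6d)$. We keep numbers $u_i,w_k$, initially equal to 1. Let $\bar u\in S_m$ and $\bar w\in S_n$ be their normalizations. Let $P_i$ and $q_k$ be the least integer powers of 2 that are at least $\bar u_i+1/m$ and $\bar w_k+1/n$, respectively, and put $p_i=KTP_i$. Then $\sum P_i\le4$ and $\sum q_k\le4$. There are at most $(2d)^d=e^{d\ell}$ possible pairs $p,q$.

Reserve an infinite sequence of observations for each entry, and call these sequences the *pool*. Only the observations that are read are paid for. Put $D=16\alpha^2(d+d\ell+\ln100)$. One round of the search runs as follows.

1. Form $\hat M$ by averaging the first $\lceil Dp_iq_k\rceil$ pooled observations of each entry. If $\lambda(\hat M)\ge1/\alpha$, output $p,q$. Otherwise take the vector $y$ given by (iii) for $\hat M$.

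2. Multiply each $u_i$ by $1+\eta g_i$, where $g_i=y_i^2/(p_iP_i)$.

3. Call an integer $j\ge0$ a *level* if $2^j\le\min(3n,36KT)$. For each column $k$ choose at most one level, taking $j$ with probability $2^j\eta$. These probabilities add up to at most 1. If $j$ is chosen, estimate $-(y^TM)_k$ from $\lceil CT\ell2^{-j}\rceil$ observations outside the pool. Double $w_k$ if the estimate is at least $\frac342^{j/2}$.

The estimate in step 3 is an average of independent terms. For each term we draw a row with probabilities proportional to $y$, observe its entry in column $k$, and multiply by $-\sum_iy_i$.

*The number of rounds.* Assume the hypotheses of (b). By Lemma 1.2 and a union bound, with probability at least 0.99 the pool satisfies

$$\|\hat M-M\|_{p,q}\le1/(2\alpha)\quad\text{for all possible }p,q.$$

Fix such a pool. By (ii), any weights that are output satisfy $\lambda(M)\ge1/(2\alpha)$.

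Consider a round with no output, and put $h_k=r_k(y)^2$, computed from the true $M$. By (iii) and (9), $\sum_kq_kh_k\le(3/2)^2\le3$. Also $(\sum_iy_i)^2\le\sum_ip_i\le4KT$. Hence $h_k\le\min(3n,36KT)$.

The terms averaged in step 3 are sub-Gaussian with variance parameter at most $40KT$. For a suitable $C$, the estimate therefore has error at most $2^{j/2}/4$ with probability at least $1-\eta$. An accurate estimate causes doubling if $h_k\ge2^j$, and only if $h_k\ge2^j/4$. Summing over the levels, we see that the probability $\pi_k$ of doubling satisfies

$$(1-\eta)\eta\max\{0,h_k-1\}\le\pi_k\le\eta(8h_k+1).\tag{10}$$

In step 2 we have $\sum_iP_ig_i=1$, and so $\eta g_i\le1$. Since $\bar u\le P$ and $\bar w\le q$, the expected increase of

$$\Lambda=\ln\Big(\frac1m\sum_iu_i\Big)+\ln\Big(\frac1n\sum_kw_k\Big)$$

in the round is at most $\eta+25\eta=26\eta$.

By Theorem 2.1 there are $P^*\in S_m$ and $q^*\in S_n$ such that $TP^*,q^*$ certify $M$. Note that $g_i=KTy_i^2/p_i^2$. By (4) and the Cauchy–Schwarz inequality,

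$$\Big(\sum_iP_i^*g_i\Big)\Big(\sum_kq_k^*h_k\Big)\ge\Big(\sum_iP_i^*g_i\Big)\Big(\sum_i\frac{y_i^2}{TP_i^*}\Big)\ge K\Big(\sum_i\frac{y_i^2}{p_i}\Big)^2=K.$$

The two factors on the left therefore add up to at least 60.

Now consider

$$\Psi=\sum_iP_i^*\ln\bar u_i+\sum_kq_k^*\ln\bar w_k.$$

We have $\ln(1+\eta g_i)\ge\eta g_i/2$, and (10) gives $\pi_k\ln2\ge\eta(h_k-1)/2$. Thus the expected increase of $\Psi$ in the round is at least $\frac\eta2(60-1)-26\eta\ge\eta$. Initially $\Psi=-\ln(mn)$, and always $\Psi\le0$. So the expected number of rounds with no output is at most $\ln(mn)/\eta\le12d\ell$. The expected final value of $\Lambda$ is at most $26\ln(mn)$.

*The cost of the search.* There are at most $C\ell$ levels, so the expected cost of step 3 in one round is at most

$$n\sum_j2^j\eta\cdot CT\ell2^{-j}\le CT\ell^2.$$

By Markov's inequality, with probability at least 0.97 the following hold: there are at most $Cd\ell$ rounds, the final $\Lambda$ is at most $C\ell$, and step 3 costs at most $CTd\ell^3$ in total.

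It remains to count the pooled observations that are read. Let $W_\tau=\sum_kw_k$ in round $\tau$. The $w_k$ never decrease, so

$$\sum_k\max_\tau\bar w_k\le1+\sum_\tau\frac{W_{\tau+1}-W_\tau}{W_{\tau+1}}\le1+\Lambda\le C\ell.$$

The same bound holds for $\bar u$. Hence the number of pooled observations read is at most

$$mn+DKT\Big(\sum_i\max_\tau P_i\Big)\Big(\sum_k\max_\tau q_k\Big)\le C\alpha^2Td\ell^3,$$

where we used $mn\le Td$.

For an arbitrary $M$, we reject as soon as the search would exceed these bounds on rounds or observations. Under the hypotheses of (b), it outputs weights with $\lambda(M)\ge1/(2\alpha)$ with probability at least 0.95.

*The check.* Take $\lceil64\alpha^2(d+\ln(1/\delta'))p_iq_k\rceil$ new observations of each entry. Let $\tilde M$ be the matrix of their means, and accept if $\lambda(\tilde M)\ge1/(4\alpha)$. The cost is within the stated bound.

By Lemma 1.2, $\|\tilde M-M\|_{p,q}<1/(4\alpha)$ with probability at least $1-\delta'$. On this event, if $\lambda(M)\ge1/(2\alpha)$, then we accept by (ii). If $v(M)\ge0$, then $r(y)=0$ for some $y\ne0$, and we reject by (i) and (9). □

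**Theorem 3.1.** *Let $\varepsilon\le1$. There is a valid procedure, depending only on $m,n,\varepsilon,\delta$, whose expected number of observations is at most*

$$C\,V(A,\varepsilon)\,(L+d\ell^3)$$

*for every $A$ with $|a_{ik}|\le1$. When $L\ge d\ell^3$, it is therefore optimal within an absolute constant factor on all these matrices simultaneously. With the convex index, the only optimization problems to be solved are convex quadratic programs, and the bound holds with an additional factor $\sqrt d$.*

*Proof.* In stage $j=1,2,\dots$ put $T_j=2^j\max(\varepsilon^{-2},d)$ and $\delta_j=2^{-j}\delta$. Compute a new $\hat v$ by Lemma 1.3. Apply Lemma 3.1, with $T_j$ and $\delta_j$, to the two matrices

$$A-(\hat v+\varepsilon)J,\qquad(\hat v-\varepsilon)J-A^T.$$

If both are accepted, report $\hat v$.

If $|\hat v-v|>\varepsilon$, then one of the two matrices has positive value. So for every real $A$ the probability of a wrong report is at most $\sum_j\delta_j=\delta$.

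Now let $|a_{ik}|\le1$, and let $j_0$ be the first stage with $T_j\ge4V$. By (6) and (7), $T_{j_0}\le18V$ and $2^{j_0}\le18d$. If $|\hat v-v|\le\varepsilon/2$, then both matrices have negative value, entries in $[-3,3]$, and $\Gamma\le4V$ by (8). Thus a stage $j\ge j_0$ fails to stop with probability at most

$$0.01+2(0.05+\delta_j)<1/4.$$

Stage $j$ costs at most $C\alpha^2T_j(L+j+d\ell^3)$. For $j\ge j_0$ it is reached with probability at most $4^{j_0-j}$. Summing over $j$ gives the bound. Optimality follows from Theorem 2.3. □

For moderate $\delta$ the term $d\ell^3$ dominates. Even then, the lower bound of Theorem 2.3 cannot be much improved at any single matrix. To show this we use a randomized test of the kind introduced by Chen et al. (2017).

**Theorem 3.2.** *Let $|a_{ik}|\le1$ and $\varepsilon\le1$. There is a valid procedure, depending on $A$, whose expected number of observations under $A$ is at most $C(V\ell^2+mn)L$.*

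*Proof.* Put $N_{ik}=p_iq_k+q_i'p_k'$, with the weights used in Theorem 2.2. Then $\sum N_{ik}=V$. If $B=A+\Xi$ and $|v(B)-v(A)|\ge\varepsilon$, then $\sum N_{ik}\xi_{ik}^2\ge1$.

In one trial, draw independent uniform variables $U_{ik}$ on $(0,1)$. For each entry with $N_{ik}>0$ put

$$t_{ik}^2=\frac{\max(U_{ik},1/(mn))}{4N_{ik}}$$

and take $\lceil C\ell/t_{ik}^2\rceil$ observations. Raise an alarm if some sample mean differs from $a_{ik}$ by more than $t_{ik}/2$. The expected cost of a trial is at most $mn+CV\ell^2$. For a suitable $C$, all sample means have errors less than $t_{ik}/2$, except with probability $(2d)^{-8}$. This bounds the probability of an alarm under $A$.

Under $B$, the entries with $4N_{ik}\xi_{ik}^2<1/(mn)$ contribute less than $1/4$ to $\sum N_{ik}\xi_{ik}^2$. Each other entry satisfies $|\xi_{ik}|\ge t_{ik}$ with probability $\min(1,4N_{ik}\xi_{ik}^2)$. So at least one does with probability at least $1-e^{-3}$, and an alarm has probability at least 0.9.

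Make $\lceil5L\rceil$ trials. If at most half of them raise an alarm, report $v(A)$. Otherwise run the procedure of Theorem 3.1 with $\delta/2$. By Hoeffding's inequality the first outcome has probability at most $\delta/2$ under $B$, so the procedure is valid. Under $A$ the second outcome has probability at most $2(2d)^{-8}$, and it adds at most $CVL$ to the expected cost. □

## 4 The Case of General Inequality Constraints

Consider a system of strict linear inequalities in nonnegative variables, some of type "$<$" and some of type "$>$". The coefficients and the right hand sides have arbitrary signs, and all of them must be sampled. After changing signs the system is $Ax<b$, $x\ge0$. It is solvable if and only if $v(M)<0$ for $M=(A,-b)$, because in a solution of $Ax<bx_0$ we can always increase $x_0$ slightly.

Let $m\times n$ now be the size of $M$. If $v(M)>0$, put $\Gamma(M)=\Gamma(-M^T)$. A sequential test of solvability is *valid* if it gives a wrong answer with probability at most $\delta$ for every real $M$ with $v(M)\ne0$.

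**Theorem 4.1.** *Write $\Gamma=\Gamma(M)$, where $v(M)\ne0$.*

*(a) Every valid test takes at least $\Gamma L/40$ observations on average.*

*(b) There is a valid test that takes at most $C\Gamma(L+d\ell^3+\ln\ln(\Gamma+3))$ observations on average, for every such $M$ with entries in $[-1,1]$.*

*(c) For all $m,n$ and every valid test there are matrices with entries in $[-1,1]$ and arbitrarily large $\Gamma$ on which it takes at least $\Gamma d/80$ observations on average.*

*Proof.* (a) Suppose that the test stops within $T$ observations with probability at least $1/2$. The argument of Theorem 2.3 gives $2T/\Gamma\ge L/10$.

(b) In stage $j$ apply Lemma 3.1 to $M$ and to $-M^T$, with $T_j=2^j\min(m,n)$ and $\delta_j=\delta/(2j^2)$. Stop when one of them is accepted. The test is valid since $\sum\delta_j<\delta$. By (7), the first $T_j\ge\Gamma$ is at most $2\Gamma$. From that stage on, each stage stops with probability at least 0.9. We sum the costs as in Theorem 3.1.

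(c) We use the familiar search argument (see Chen et al., 2017). By symmetry assume $n\ge m$, and let $0<\Delta\le m^{-1/2}$. Let $M^0$ have $\Delta$ throughout its first row and $-1$ elsewhere. Let $M^k$ be obtained from it by changing the entry $(1,k)$ to $-\Delta$. Then $v(M^0)=\Delta$ and $v(M^k)=-\Delta$. By (3) and (5), $\Delta^{-2}\le\Gamma(M^k)\le2\Delta^{-2}$.

Suppose that the expected cost is at most $T$ on every $M^k$, $k\ge1$, and interrupt the test after $2T$ observations. The answer "solvable" then has probability at least 0.4 under $M^k$ and at most 0.1 under $M^0$. Under $M^0$ some entry $(1,k)$ is observed at most $2T/n$ times on average. Lemma 1.1 gives

$$4T\Delta^2/n\ge\mathrm{kl}(0.1,0.4)>0.2.$$

Hence $T\ge n/(20\Delta^2)\ge\Gamma(M^k)d/80$ for every $k\ge 1$. □

Thus, for testing solvability, the term $d\ell^3$ is best possible apart from the factor $\ell^3$. We do not prove the corresponding statement for Theorem 3.1.

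## 5 The Case of Polynomial Time Procedures

Problem (1) is solvable in polynomial time, but sampling it optimally is hard. We use the following result.

**Lemma 5.1** (Feige et al., 2002). *For some rational $c_0\in(0,1)$ it is NP-hard to distinguish 3-colorable 5-regular graphs from 5-regular graphs in which every 3-coloring leaves at least a fraction $c_0$ of the edges monochromatic.*

We call a procedure *polynomial* if it is one algorithm for all $m,n,\varepsilon,\delta$, and its running time is polynomial in $m,n,1/\varepsilon,L$ and the number of observations taken.

**Theorem 5.1.** *(a) It is NP-hard to approximate $V(A,\varepsilon)$ within any constant factor.*

*(b) Suppose that, for some constant $b$, a valid polynomial procedure takes at most $V(f(d)L+d^b)$ observations on average whenever $|a_{ik}|\le1$ and $\varepsilon\le1$. If $f$ is bounded, then $NP\subseteq BPP$. If $f(d)\le2^{(\ln d)^{1-a}}$ for some $0<a<1$, then every problem in NP has a randomized quasi-polynomial time algorithm.*

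*Proof.* We amplify the gap in Lemma 5.1 by a product construction, as Bellare and Rogaway (1995) did for quadratic programming.

Let the graph have $\nu$ vertices. Fix a rational $\beta\in(0,1/3]$ such that $\theta=(1+\beta)^2(1-c_0/6)<1$. Note that $\theta>5/6$. A *letter* is a pair consisting of a vertex and a color. A *conflict set* consists either of the three letters of one vertex, or of two letters of the same color at adjacent vertices.

The rows of $A$ are the words of length $t$, so $m=(3\nu)^t$. For $y\in S_m$ let $y(w)$ be the total weight of the rows that begin with the word $w$. Put

$$\omega=(\theta/\nu)^t,\qquad\gamma=\beta\omega/(4\nu).$$

One column of $A$ is zero. For every word $w$ of length less than $t$ and every conflict set $F$, there is a column whose product with $y\in S_m$ is $\gamma+\varphi_{w,F}(y)$, where

$$\varphi_{w,F}(y)=\frac{y(w)}\nu-\sum_{l\in F}y(wl).$$

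All entries are in $[-1,1]$ and $n\le7m$. Take $\varepsilon=\gamma\omega/n$. Its reciprocal is polynomial in $m$.

For the uniform $y$ all $\varphi_{w,F}$ are nonnegative. Hence $v=0$, and (5) gives

$$\Gamma_-(\varepsilon)\le\varepsilon^{-2}+n\gamma^{-2}\le2\varepsilon^{-2}.$$

Suppose first that the graph has a proper 3-coloring. For each of the $t$ positions choose independently one of the three cyclic shifts of this coloring. Let $Y$ be uniform on the $\nu^t$ words that agree with the chosen colorings. Then all $\varphi_{w,F}(Y)\ge0$, so the shortfalls of $A-\varepsilon J$ are at most $\varepsilon$. Each component of $Y$ has norm $\nu^{-t}3^{-t/2}$. Therefore

$$V\ge3^t/\varepsilon^2.\tag{11}$$

Suppose next that the graph is of the second kind in Lemma 5.1. Then every proper partial coloring misses at least $c_0\nu/2$ vertices. We claim that

$$\text{if all }\varphi_{w,F}(y)\ge-2\gamma,\ \text{ then }\ \sum_iy_i^2\le2\omega.\tag{12}$$

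Let $y(w)\ge\omega/2$ and put $z_l=\nu y(wl)/y(w)$. The sum of the $z_l$ over any conflict set is at most $1+\beta$. So the letters with $z_l>2/3$ form a proper partial coloring. A colored vertex contributes at most $(1+\beta)^2$ to $\sum z_l^2$, and an uncolored one at most $\frac23(1+\beta)$. Hence $\sum z_l^2\le\theta\nu$, that is,

$$\sum_ly(wl)^2\le(\theta/\nu)\,y(w)^2.$$

If instead $y(w)<\omega/2$, then $\sum_ly(wl)^2\le(\omega/2)y(w)$. Let $Q_s$ be the sum of $y(w)^2$ over the words of length $s$. We have $Q_0=1$ and $Q_s\le(\theta/\nu)Q_{s-1}+\omega/2$. This gives $Q_t\le2\omega$ and proves (12).

Now take $p_i=4\omega/\varepsilon^2$. Give the zero column the weight $1/2$ and every other column the weight $1/(2n)$. If $y\in S_m$ satisfies the hypothesis of (12), the zero column gives $|r(y)|_q^2\ge\varepsilon^2/2\ge|y|_{1/p}^2$. Otherwise some shortfall exceeds $\gamma$, and

$$|r(y)|_q^2\ge\frac{\gamma^2}{2n}\ge\frac{\varepsilon^2}{4\omega}\ge|y|_{1/p}^2.$$

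These weights certify $A-\varepsilon J$. Thus $\Gamma_+(\varepsilon)\le4m\omega/\varepsilon^2$, and

$$V\le6(3\theta)^t/\varepsilon^2.\tag{13}$$

Comparing (11) and (13), with $t$ a large constant, proves (a).

For (b) take $L=\max(3,d^b)$. Run the procedure on simulated observations of $A$, allowing it

$$T=60(f(d)+1)(3\theta)^tL/\varepsilon^2$$

observations. It reads polynomially many digits, and these can be generated with negligible error.

In the second case it stops within $T$ observations with probability at least 0.9, by (13) and Markov's inequality. In the first case it does so with probability less than $1/2$, by (11) and Theorem 2.3, provided that $9600(f(d)+1)\theta^t<1$. For bounded $f$, a constant $t$ achieves this. For the other bound on $f$ take $t=\lceil(\ln\nu)^{1/a}\rceil$. Then $d$ is quasi-polynomial in $\nu$, and $(\ln d)^{1-a}=O(t^{1-a^2})=o(t)$. □

## 6 An Illustrative Example

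Let $m=n\ge2$ and compare the matrices $A=J/n$ and $A=I$. In both cases $\mu=n$, and the vector of 1's is optimal for (1) and for its dual. With this pair of solutions, the convex problem of Prékopa and Hou is the same for the two matrices. Its optimum is at least $nz^2/\varepsilon^2$, where $z^2\sim2L$ as $\delta\to0$.

For $A=J/n$ all shortfalls equal $\varepsilon$. By (5) and (7), $V=2n/\varepsilon^2$.

For $A=I$ take $q_k=1/n$ and write $y_k=1/n+e_k$ for $y\in S_n$. Let $s$ be the sum of the positive $e_k$. The negative ones add up to $-s$, so $\sum y_k^2\le1/n+2s^2$. The shortfalls are $\max\{0,\varepsilon-e_k\}$ for $\Gamma_+$ and $\max\{0,\varepsilon+e_k\}$ for $\Gamma_-$. In either case their average is at least $\max(\varepsilon,s/n)$. Hence (4) holds with

$$p_i=\frac1{n\varepsilon^2}+2n^2.$$

If $\varepsilon\le1/n$, a uniformly chosen unit vector in (3) gives $\Gamma_+(\varepsilon)\ge n^3/4$. For such $\varepsilon$ we obtain

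$$\varepsilon^{-2}+n^3/4\le V(I,\varepsilon)\le2\varepsilon^{-2}+4n^3.$$

Thus $V(I,\varepsilon)\le6/\varepsilon^2$ when $\varepsilon\le n^{-3/2}$. For small $\delta$ the convex problem has the right order for $J/n$, but its cost is too large by a factor of order $n$ for $I$. In particular, one pair of optimal solutions does not determine the sampling cost.

## 7 Application in Game Theory

The number $v(A)$ is the value of the two-person zero-sum game with payoff matrix $A$. Sections 2, 3 and 5 therefore describe the cost of estimating the value of a finite game. For small $\varepsilon$ the quantity $V$ is determined by the sets $\mathcal X$ and $\mathcal Y$ of optimal strategies. For a compact set $\mathcal S$ of mixed strategies put

$$\kappa(\mathcal S)=\max\Big(\sum_i\|Y_i\|\Big)^2,$$

where $Y$ ranges over the random vectors with finitely many values in $\mathcal S$.

**Theorem 7.1.** *For every real matrix $A$,*

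$$\lim_{\varepsilon\to0}\varepsilon^2V(A,\varepsilon)=\kappa(\mathcal X)+\kappa(\mathcal Y)\le2+\dim\mathcal X+\dim\mathcal Y.$$

*The limit equals 2 if and only if both players have unique optimal strategies.*

*Proof.* By symmetry it is enough to treat $\Gamma_+$ and $\mathcal Y$. On $\mathcal Y$ all shortfalls are at most $\varepsilon$, so $\varepsilon^2\Gamma_+(\varepsilon)\ge\kappa(\mathcal Y)$.

Let $T>\kappa(\mathcal Y)$. The minimax argument of Theorem 2.1 gives $p>0$ with $\sum p_i=T$ and $|y|_{1/p}<1$ on $\mathcal Y$. Take $x\in\mathcal X$, $\eta>0$ and $q_k=x_k+\eta$. We check that $p/\varepsilon^2$ and $q$ certify $A-(v+\varepsilon)J$ for small $\varepsilon$, that is, $|r(y)|_q\ge\varepsilon|y|_{1/p}$ on $S_m$.

This holds where $|y|_{1/p}<1$, because always $|r(y)|_q\ge\varepsilon$. The rest of $S_m$ is compact and disjoint from $\mathcal Y$. There $\min_k(y^TA)_k\le v-c$ for some $c>0$, so $|r(y)|_q\ge c\sqrt\eta$, which suffices for small $\varepsilon$. Hence $\limsup\varepsilon^2\Gamma_+(\varepsilon)\le T(1+n\eta)$. Letting $\eta\downarrow0$ and $T\downarrow\kappa(\mathcal Y)$ gives the limit.

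A nonnegative affine function on a $D$-dimensional convex body is at most $D+1$ times its value at the centroid. If $\bar y$ is the centroid of $\mathcal Y$ and $D=\dim\mathcal Y$, this gives $E[Y_i^2]\le(D+1)\bar y_iE[Y_i]$. By the Cauchy–Schwarz inequality, $\kappa(\mathcal Y)\le D+1$.

Finally, $\sum_i\|Y_i\|>\sum_iE[Y_i]=1$ unless $Y$ is constant. □
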